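# A Short Proof that Translating Extensive Form Games to Open Games with Agency Preserves Pure Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capucci, Ghani, Ledent and Nordvall Forsberg translate finite extensive form games without chance moves into open games with agency. They state that the equilibria of the translation are exactly the pure Nash equilibria of the original game, under both perfect and imperfect information. We prove both statements, in their original generality, from one identity: once the payoffs are attached, the reward computed by the translated game is unchanged by making a move. This identity needs no induction. The only inductive step in the argument is that every play ends at a leaf.

## 1 Introduction

Game theory has several languages for describing an interaction, and a change of language should not change the equilibria. An *extensive form game* describes an interaction as a tree of decisions, with *information sets* marking the nodes that a player cannot tell apart. An *open game* [4] assembles the interaction from components which send moves forwards and utilities backwards.

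Capucci, Ghani, Ledent and Nordvall Forsberg [1] connect the two languages. They introduce *open games with agency* and translate each node of a tree into a decision followed by a choice among subtrees. Their main result [1, Theorems 2 and 3] says that the equilibria of the translation are the pure Nash equilibria of the tree. Trees are finite and have no chance moves. The set of players is arbitrary, rewards are only preordered, and perfect recall is not assumed.

Earlier, Hedges [5] related perfect information games to the original open games, using a different encoding and subgame perfect equilibria. That argument is reported in [1] to take eight pages. The two theorems of [1] are printed without proofs, and we know of no complete proof published since. The LaTeX source of [1] retains brief outlines as comments. These assert that the profiles, utility functions and play functions agree by construction, and conclude by inspection or by reduction to normal form. Our point of comparison is therefore what those outlines leave to be checked. Completing them directly takes three structural inductions, to show that:

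1. the forward pass of the translation computes the path played in the tree;
2. the backward pass delivers every utility unchanged;
3. forgetting information sets and copying moves affects neither the path nor its payoff.

We keep the reduction to normal form, but need none of these three statements. The idea is to attach the payoffs *before* examining the translation.

- We show that the reward vector computed at a node equals the one computed at the chosen child (Lemma 2). The proof unfolds the translation once. It does not determine which path the child plays, or what the child does to a utility.
- We obtain both theorems by following the play to a leaf. We compare the two formalisms only through reward vectors, which all lie in one set. Imperfect information costs one further substitution.

The translation and the theorems are due to [1]. The observation that the Nash product of argmax describes Nash equilibria appears in [1, Theorem 1] and [2, Example 15], and the product itself comes from [7]. Pulling payoffs back through a lens is standard for open games; see [6], which also contains an earlier external choice operator. Lemma 1 is the familiar evaluation of a fixed strategy in dynamic programming (compare the persistent value functions of [10]), and is in the spirit of proofs by uniqueness of folds [8]. A later, functorial treatment of feedback in a modified framework is given in [3]. Our contribution is Lemma 2 and the resulting proof, which relies on no external result.

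**Outline of the paper.** Sections 2–4 recall the definitions we need from [1], together with one observation about trees. Section 5 gives the translation and the proof. Section 6 comments on the scope of the argument.

**Notation.** We put $[n]=\{0,\dots,n-1\}$ and $\mathbf 1=\{\bullet\}$, and write $\bullet$ for the element of any singleton. The symbols $\Sigma$, $\Pi$ and $\mathcal P$ denote disjoint union, product and powerset. The map $\nabla:\Sigma_{j}V\to V$ is $(j,s)\mapsto s$. The tuple $\omega[p\leftarrow a]$ is $\omega$ with $a$ in place of $\omega_p$. A semicolon denotes composition from left to right.

## 2 Extensive form games

Fix a set $P$ of players and a preordered set $R$ of rewards. Write $V=R^P$ for the set of reward vectors.

**Extensive form games with perfect information.** These are the elements of the inductive type

$$\mathsf{data}\ \ \mathsf{PETree}=\mathsf{Leaf}\ V\ \mid\ \mathsf{Node}\ P\ (n:\mathbb N^+)\ ([n]\to\mathsf{PETree}).$$

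A strategy for player $q$ picks a move at each node that $q$ owns:

$$\begin{aligned}
\mathsf{strat}\,(\mathsf{Leaf}\ v)\ q&=\mathbf 1,\\
\mathsf{strat}\,(\mathsf{Node}\ p\ n\ f)\ q&=(\mathsf{if}\ q=p\ \mathsf{then}\ [n]\ \mathsf{else}\ \mathbf 1)\times\Pi_{j\in[n]}\,\mathsf{strat}\,(f\,j)\ q.
\end{aligned}$$

The set of profiles is $\mathsf{prof}\,T=\Pi_{q\in P}\,\mathsf{strat}\,T\,q$. For $m\in[n]$ and $\varphi\in\Pi_{j\in[n]}\,\mathsf{prof}\,(f\,j)$, define a profile $\langle m,\varphi\rangle$ of $\mathsf{Node}\ p\ n\ f$ by

$$\langle m,\varphi\rangle_q=\big(\mathsf{if}\ q=p\ \mathsf{then}\ m\ \mathsf{else}\ \bullet,\ \ \lambda j.\,(\varphi\,j)_q\big).$$

This only rearranges factors, so every profile of the node has this form for exactly one pair $(m,\varphi)$.

**Extensive form games with imperfect information.** Fix a set $I$ of information sets, with owners $\mathsf{belongs}:I\to P$ and arities $n:I\to\mathbb N^+$. The trees are

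$$\mathsf{data}\ \ \mathsf{IETree}=\mathsf{Leaf}\ V\ \mid\ \mathsf{Node}\ (i:I)\ ([n\,i]\to\mathsf{IETree}).$$

Here $\mathsf{strat}\,T\,q$ is the product of the sets $[n\,i]$ over all $i$ that occur in $T$ and belong to $q$. A profile $\sigma\in\mathsf{prof}\,T=\Pi_q\,\mathsf{strat}\,T\,q$ thus assigns a move $\sigma\,i$ to each $i$ occurring in $T$. It restricts to a profile $\sigma|_S$ of any subtree $S$.

**Payoffs and equilibria.** For either kind of tree, a *position* is a pair $(T,\omega)$ with $\omega\in\mathsf{prof}\,T$. At a node, the profile prescribes a move $m$, which leads to a successor position:

$$\begin{aligned}
(\mathsf{Node}\ p\ n\ f,\ \langle m,\varphi\rangle)&\ \rightsquigarrow\ (f\,m,\ \varphi\,m),\\
(\mathsf{Node}\ i\ f,\ \sigma)&\ \rightsquigarrow\ (f\,m,\ \sigma|_{f\,m})\qquad\text{where }m=\sigma\,i.
\end{aligned}$$

A tree has a set $\mathsf{path}\,T$ and maps $\mathsf{play}\,T:\mathsf{prof}\,T\to\mathsf{path}\,T$ and $\mathsf{payoff}\,T:\mathsf{path}\,T\to V$. The tree $\mathsf{Leaf}\ v$ has the single path $\bullet$, whose payoff is $v$. For a node $T$ with children $f$,

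$$\begin{aligned}
\mathsf{path}\,T&=\Sigma_j\,\mathsf{path}\,(f\,j),\\
\mathsf{payoff}\,T\,(j,y)&=\mathsf{payoff}\,(f\,j)\,y,\\
\mathsf{play}\,T\,\omega&=(m,\ \mathsf{play}\,(f\,m)\,\omega'),
\end{aligned}$$

where $m$ is the move prescribed by $\omega$ and $(T,\omega)\rightsquigarrow(f\,m,\omega')$. The *outcome* of a profile is

$$u_T(\omega)=\mathsf{payoff}\,T\,(\mathsf{play}\,T\,\omega).$$

**Definition 1.** The set $\mathsf{Nash}\,T$ of (pure) *Nash equilibria* consists of the profiles $\omega$ such that $u_T(\omega)_p\ge u_T(\omega[p\leftarrow a])_p$ for all $p\in P$ and $a\in\mathsf{strat}\,T\,p$.

**Lemma 1.** *Fix one of the two kinds of tree, and let $F$ assign a vector $F_T(\omega)\in V$ to each position. Suppose that $F_{\mathsf{Leaf}\,v}(\bullet)=v$ for all $v$, and that $F_T(\omega)=F_{T'}(\omega')$ whenever $(T,\omega)\rightsquigarrow(T',\omega')$. Then $F=u$.*

*Proof.* The clauses for $\mathsf{play}$ and $\mathsf{payoff}$ give $u$ the same two properties. From any position, finitely many moves lead to a leaf. Both $F$ and $u$ are constant along the way, and they agree at the end. ∎

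## 3 Open games with agency

**Lenses and parametrised lenses.** A *lens* $(X,S)\to(Y,Q)$ is a pair of maps $\mathsf{get}:X\to Y$ and $\mathsf{put}:X\times Q\to S$. For $g:X\to Y$ and $h:Q\to S$, we write $(g,h)$ for the lens with $\mathsf{get}=g$ and $\mathsf{put}(x,r)=h\,r$.

An *arena* $A:(X,S)\to(Y,Q)$ with parameters $(\Omega,\mho)$ is a lens $(\Omega\times X,\mho\times S)\to(Y,Q)$. Its two maps are written

$$\mathsf{play}_A:\Omega\times X\to Y,\qquad \mathsf{coplay}_A:\Omega\times X\times Q\to\mho\times S.$$

The two outputs of $\mathsf{coplay}_A$ are the *reward* and the *coutility*, in that order. A lens counts as an arena with parameters $(\mathbf 1,\mathbf 1)$, which we suppress. We also omit the argument from $X$ when $X=\mathbf 1$.

**Selection functions.** A *selection function* on $(\Omega,\mho)$ is a map $\varepsilon:(\Omega\to\mho)\to\mathcal P\,\Omega$. For rewards in $R$ we use

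$$\operatorname{argmax}(g)=\{a\mid g\,a\ge g\,a'\text{ for all }a'\}.$$

Thus argmax selects greatest values, which is the convention of [2, Example 13] and the one matching Definition 1. The *Nash product* of selection functions $\varepsilon_p$ on $(\Omega_p,\mho_p)$ is the selection function on $(\Pi_p\Omega_p,\Pi_p\mho_p)$ given by

$$(\boxtimes_p\,\varepsilon_p)(g)=\{\omega\mid \omega_p\in\varepsilon_p(\lambda a.\,g(\omega[p\leftarrow a])_p)\text{ for all }p\}.$$

In this notation, Definition 1 reads

$$\mathsf{Nash}\,T=(\boxtimes_p\operatorname{argmax})(u_T).\tag{1}$$

**Definition 2.** An *open game with agency* $\mathcal G$ is an arena $A$ together with a selection function $\varepsilon$ on its parameters. A *context* is a pair of $x\in X$ and $k:Y\to Q$. It determines the *valuation* $x\mathbin{;}A\mathbin{;}k:\Omega\to\mho$ and the set of *equilibria*:

$$\begin{aligned}
(x\mathbin{;}A\mathbin{;}k)(\omega)&=\pi_1\,\mathsf{coplay}_A\big(\omega,x,k(\mathsf{play}_A(\omega,x))\big),\\
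\mathsf{Eq}_{\mathcal G}(x,k)&=\varepsilon(x\mathbin{;}A\mathbin{;}k).
\end{aligned}$$

## 4 Operators on open games with agency

The translation uses three operators on arenas.

**Sequential composition.** The composite $K\mathbin{;}L$ is parametrised by the products of the parameter sets of $K$ and $L$. With $y=\mathsf{play}_K(\omega,x)$, it is given by

$$\mathsf{play}_{K;L}((\omega,\omega'),x)=\mathsf{play}_L(\omega',y),\qquad \mathsf{coplay}_{K;L}((\omega,\omega'),x,r)=((a,b),s),$$

where $(b,t)=\mathsf{coplay}_L(\omega',y,r)$ and $(a,s)=\mathsf{coplay}_K(\omega,x,t)$.

**Reparametrisation.** Let $A$ have parameters $(\Omega,\mho)$, and let $w:(\Omega',\mho')\to(\Omega,\mho)$ be a lens. The arena $w^*A$ has parameters $(\Omega',\mho')$, and

$$\mathsf{play}_{w^*A}(\omega,x)=\mathsf{play}_A(\mathsf{get}_w\,\omega,x),\qquad \mathsf{coplay}_{w^*A}(\omega,x,r)=(\mathsf{put}_w(\omega,a),s),$$

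where $(a,s)=\mathsf{coplay}_A(\mathsf{get}_w\,\omega,x,r)$.

**External choice.** Let $A_j:(X_j,S_j)\to(Y_j,Q)$ be arenas with parameters $(\Omega_j,\mho_j)$. Their external choice $C=\&_j\,A_j:(\Sigma_jX_j,\Sigma_jS_j)\to(\Sigma_jY_j,Q)$ has parameters $(\Pi_j\Omega_j,\Sigma_j\mho_j)$, and

$$\mathsf{play}_C(\varphi,(j,x))=(j,\mathsf{play}_{A_j}(\varphi\,j,x)),\qquad \mathsf{coplay}_C(\varphi,(j,x),r)=((j,a),(j,s)),$$

where $(a,s)=\mathsf{coplay}_{A_j}(\varphi\,j,x,r)$.

## 5 The translation from extensive form games to open games

**With perfect information.** We abbreviate the arena $\mathsf{PETtoArena}\,T$ of [1] to $A_T$. It has type $(\mathbf 1,V)\to(\mathsf{path}\,T,V)$ and parameters $(\mathsf{prof}\,T,V)$. At a leaf it plays $\bullet$, and its coplay sends a utility $r$ to $(r,r)$. At a node,

$$A_{\mathsf{Node}\,p\,n\,f}=(\mathsf{regroup}_p\mathbin{;}\mathsf{discard})^*\Big(\mathsf{Dec}\mathbin{;}(\mathrm{id},\nabla)\mathbin{;}\&_{j\in[n]}\,A_{f\,j}\Big).$$

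The ingredients are as follows.

- The decision $\mathsf{Dec}:(\mathbf 1,V)\to([n],V)$ has parameters $([n],V)$, with $\mathsf{play}_{\mathsf{Dec}}(m)=m$ and $\mathsf{coplay}_{\mathsf{Dec}}(m,r)=(r,r)$.
- The lens $(\mathrm{id},\nabla)$ identifies $m\in[n]$ with $(m,\bullet)\in\Sigma_j\mathbf 1$, and removes the tag from a coutility.
- The lens $\mathsf{regroup}_p\mathbin{;}\mathsf{discard}$ sends a profile $\langle m,\varphi\rangle$ to the pair $(m,\varphi)$. On rewards it is the first projection $V\times\Sigma_jV\to V$.

Write $U_T=\bullet\mathbin{;}A_T\mathbin{;}\mathsf{payoff}\,T$ for the valuation obtained by attaching the payoffs of $T$. The next lemma says that making a move does not change it.

**Lemma 2.** *We have $U_{\mathsf{Leaf}\,v}(\bullet)=v$ and*

$$U_{\mathsf{Node}\,p\,n\,f}\,\langle m,\varphi\rangle=U_{f\,m}(\varphi\,m).$$

*Proof.* At a leaf, the payoff is $v$ and coplay copies it, so the reward is $v$.

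Let $T=\mathsf{Node}\ p\ n\ f$ and $r\in V$. Name the outputs of the chosen child:

$$y=\mathsf{play}_{A_{f\,m}}(\varphi\,m),\qquad (a,s)=\mathsf{coplay}_{A_{f\,m}}(\varphi\,m,r).$$

Going forwards, the decision plays $m$ and the external choice plays $(m,y)$. Going backwards, the external choice returns reward $(m,a)$ and coutility $(m,s)$. Then $\nabla$ removes the tag from $(m,s)$, the decision copies $s$, and the reparametrisation discards $(m,a)$. Hence

$$\mathsf{play}_{A_T}\langle m,\varphi\rangle=(m,y),\qquad \mathsf{coplay}_{A_T}(\langle m,\varphi\rangle,r)=(s,s).\tag{2}$$

So the arena of any node returns a reward equal to its coutility, as does the arena of any leaf. Since $f\,m$ is a node or a leaf, $a=s$.

Now take $r=\mathsf{payoff}\,T\,(m,y)=\mathsf{payoff}\,(f\,m)\,y$. For this $r$ we have $U_T\langle m,\varphi\rangle=s$ by (2), and $U_{f\,m}(\varphi\,m)=a$ by definition. ∎

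**Theorem 1** ([1, Theorem 2]). *Let $T\in\mathsf{PETree}$, and let $\mathcal G_T$ have arena $A_T$ and selection function $\boxtimes_{p\in P}\operatorname{argmax}$, the $p$-th factor ranging over $\mathsf{strat}\,T\,p$. Then*

$$\mathsf{Eq}_{\mathcal G_T}(\bullet,\mathsf{payoff}\,T)=\mathsf{Nash}\,T.$$

*Proof.* Lemma 2 supplies the hypotheses of Lemma 1, so $U_T=u_T$. Apply $\boxtimes_p\operatorname{argmax}$ and use (1). ∎

**With imperfect information.** For $T\in\mathsf{IETree}$, let $T^\circ$ be the tree obtained by forgetting information sets, called $\mathsf{IETtoPET}\,T$ in [1]:

$$(\mathsf{Leaf}\ v)^\circ=\mathsf{Leaf}\ v,\qquad(\mathsf{Node}\ i\ f)^\circ=\mathsf{Node}\ (\mathsf{belongs}\,i)\ (n\,i)\ (\lambda j.\,(f\,j)^\circ).$$

The map $c_T:\mathsf{prof}\,T\to\mathsf{prof}\,T^\circ$ copies the move chosen at an information set to all of its nodes:

$$c_{\mathsf{Leaf}\,v}(\bullet)=\bullet,\qquad c_{\mathsf{Node}\,i\,f}(\sigma)=\big\langle\sigma\,i,\ \lambda j.\,c_{f\,j}(\sigma|_{f\,j})\big\rangle.$$

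The translation of $T$ is the arena $\mathsf{clone}(T)^*A_{T^\circ}$, where $\mathsf{clone}(T)$ is the lens $(c_T,\mathrm{id}_V)$.

We have spelled out two abbreviations of [1]. There, the argument of $c_{\mathsf{Node}\,i\,f}$ is displayed as a pair, which stands for the move $\sigma\,i$ and the family of restrictions $\sigma|_{f\,j}$. Also, $\mathsf{payoff}\,T^\circ$ is written there as $\mathsf{payoff}_{\mathsf{PET}}\,T$.

**Example.** The absent-minded driver [9] meets two junctions belonging to one information set. Exiting at the first pays $0$, exiting at the second pays $4$, and continuing at both pays $1$. The only pure equilibrium of $T$ is to continue. The only one of $T^\circ$ is to continue and then exit, which is not in the image of $c_T$. So cloning need not preserve equilibria, and this is why the next proof works with valuations.

**Theorem 2** ([1, Theorem 3]). *Let $T\in\mathsf{IETree}$, and let $\mathcal G_T$ have arena $\mathsf{clone}(T)^*A_{T^\circ}$ and selection function $\boxtimes_{p\in P}\operatorname{argmax}$, the $p$-th factor ranging over $\mathsf{strat}\,T\,p$. Then*

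$$\mathsf{Eq}_{\mathcal G_T}(\bullet,\mathsf{payoff}\,T^\circ)=\mathsf{Nash}\,T.$$

*Proof.* Since $\mathsf{clone}(T)$ leaves rewards unchanged, the valuation of $\mathcal G_T$ in this context is $F_T(\sigma)=U_{T^\circ}(c_T\,\sigma)$. Lemma 2 gives $F_{\mathsf{Leaf}\,v}(\bullet)=v$. For $T=\mathsf{Node}\ i\ f$ and $m=\sigma\,i$, it gives

$$F_T(\sigma)=U_{T^\circ}\big\langle m,\ \lambda j.\,c_{f\,j}(\sigma|_{f\,j})\big\rangle=U_{(f\,m)^\circ}\big(c_{f\,m}(\sigma|_{f\,m})\big)=F_{f\,m}(\sigma|_{f\,m}).$$

Hence $F_T=u_T$ by Lemma 1. Apply $\boxtimes_p\operatorname{argmax}$ and use (1). ∎

## 6 Concluding remarks and future work

Both proofs show that the valuation of the translated game *equals* the outcome function $u_T$. Preferences enter only in the last step. For any selection function $\varepsilon$ on $(\mathsf{prof}\,T,V)$, the equilibria of the translation in the payoff context are therefore $\varepsilon(u_T)$. In particular, suppose argmax is taken to select maximal rather than greatest values of the preorder. Then the equilibria are the profiles from which no player has a strictly better deviation.

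Finiteness was used only to make the recursive definitions and to reach a leaf in Lemma 1. The same argument thus covers well-founded trees with arbitrary nonempty sets of moves. It does not cover infinite plays, where invariance under a move no longer determines the outcome. Those, along with chance moves and mixed strategies, lie outside the theorems of [1] and would need a further argument.
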